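# Exact Minimax Estimation of Latent Variable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the latent variable Gaussian graphical model (LVGGM), whose $d\times d$ precision matrix is the sum of a matrix with $s$ nonzero off-diagonal entries and a matrix of rank $r$. Under degree and incoherence conditions, we construct an estimator whose Kullback–Leibler error from $n$ samples is at most $(1+o(1))\,[s\log(d^2/s)+rd]/(2n)$, and we prove that no estimator has a smaller leading constant. The same estimator attains the exact minimax constant for the Frobenius error of the two components. The edges may be arbitrarily weak, and the latent variables may be arbitrarily weak or strong. The estimator takes $O(nd^2+d^3\log^4 d)$ operations. Its first stage is a nonconvex iteration that starts from zero and halves its squared error bound in every round.

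## 1 Introduction

A Gaussian graphical model encodes conditional independence through the zeros of its precision matrix. These zeros disappear when some variables are hidden. The precision matrix of the observed variables then has the form $\Omega^*=S^*+L^*$, with $S^*$ sparse and $L^*$ of low rank (Chandrasekaran et al., 2012).

Xu, Ma and Gu (2017) proposed to estimate both components by alternating gradient descent on a factorized likelihood. Their main result, Theorem 4.5, asserts linear convergence to a squared error of order $\max\{s^*\log d,\,rd\}/n$, where $s^*$ counts the nonzero entries of $S^*$. It has three limitations.

- It is local. Both its radius and its contraction factor deteriorate with the smallest nonzero singular value $\sigma_{\min}$ of $L^*$.
- It needs a bounded covariance matrix $\Sigma^*$. A single latent variable with loadings of constant size already creates an eigenvalue of order $d$.
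- Its error is optimal only up to a factor that depends on these spectral parameters.

In this paper we remove all three. With $D=s\log(d^2/s)+rd$, our estimator satisfies

$$
\mathrm{KL}(\Omega^*,\widehat\Omega)\le(1+o(1))\frac{D}{2n},\qquad 
\|\widehat S-S^*\|_F^2+\|\widehat L-L^*\|_F^2\le(1+o(1))\frac{2\|\Omega^*\|_2^2D}{n},
$$

and both constants are the best possible. We assume a degree bound on $S^*$ and incoherence of $L^*$. The theorem of Xu et al. (2017) lists neither, but it cannot hold without an additional identifiability condition (Remark 4.6).

The main difficulty is that the Fisher information couples the entries of $S^*$. The usual analysis of a sparse estimator therefore pays a restricted eigenvalue factor. To avoid it, we screen the possible edges on a vanishing fraction of the data and group the survivors into small blocks. We then solve a group Lasso with an extra quadratic term built from the interactions between blocks. This term cancels the restricted eigenvalue factor, and screening ensures that it adds almost no noise.

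Section 2 reviews earlier work, Section 3 describes the method, Section 4 states the theory and Section 5 concludes. All proofs are in the appendices.

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The norms $\|A\|_{\max}$, $\|A\|_{1,1}$ and $\|A\|_{2,\infty}$ are the largest absolute entry, the sum of absolute entries and the largest Euclidean row norm. Scalar functions act on symmetric matrices through their eigenvalues, and $A_+$ is the positive part of $A$.

## 2 Related Work

Chandrasekaran et al. (2012) introduced the convex likelihood estimator for LVGGM, and Meng et al. (2014) bounded its Frobenius error. Agarwal et al. (2012) treated noisy matrix decomposition under a spikiness condition, with an error term that does not vanish as $n$ grows. Chai and Fan (2024) removed that term under incoherence, for the global minimizer of a nonconvex least squares problem.

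The closest later results are those of Na et al. (2021) and Peng and Shen (2026). The former analyze projected alternating gradient descent for differential networks, under degree and incoherence conditions. They obtain the order $(s\log d+rd)/n$, with condition numbers in the error and a sample size that grows as $\sigma_{\min}^{-2}$. Like them, we use the unbiased inverse of the sample covariance. The latter prove a minimax lower bound near the isotropic model and match it up to a factor $\sqrt{\mu(1+\min\{k,r\})\log d}$, where $\mu$ is the incoherence and $k$ the degree. None of these works identifies the minimax constant.

Exact constants are known in simpler problems. The risk $2s\log(p/s)$ appears for sparse means (Donoho et al., 1992) and for regression with independent Gaussian design (Su and Candès, 2016; Guo et al., 2024). For correlated designs, the standard Lasso bounds contain a restricted eigenvalue (Bellec et al., 2018). Optimal eigenvalue shrinkage for finitely many spikes is due to Donoho et al. (2018) and Donoho and Feldman (2022). We use the shrinker of the latter paper and a resolvent calculation in the manner of Benaych-Georges and Nadakuditi (2011). We need a bound that is uniform over growing ranks and unbounded spikes, and we prove it here.

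Several other ingredients are borrowed. Decreasing thresholds with an entrywise induction come from Netrapalli et al. (2014). Our low-rank update is a truncated Nyström approximation (Williams and Seeger, 2001). Screening on separate data goes back to Wasserman and Roeder (2009). The observation that survivors split into small components underlies graphlet screening (Jin et al., 2014). The group Lasso is due to Yuan and Lin (2006).

## 3 The Proposed Estimator and Algorithm

### 3.1 Latent Variable GGMs

We observe independent samples $X_1,\dots,X_n\sim N(0,\Sigma^*)$ with $(\Sigma^*)^{-1}=\Omega^*=S^*+L^*$. In an LVGGM, $S^*$ is the precision matrix given the latent variables and $L^*\preceq0$. We allow any symmetric $L^*$ of rank at most $r$. On the covariance side,

$$
\Sigma^*=(S^*)^{-1}+K^*,\qquad K^*=-(S^*)^{-1}L^*\Sigma^*,\qquad \operatorname{rank}K^*\le r .
$$

Besides the Frobenius error we use the Kullback–Leibler divergence

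$$
\mathrm{KL}(\Omega^*,\Omega)=\tfrac12\big[\operatorname{tr}(\Sigma^*\Omega)-\log\det(\Sigma^*\Omega)-d\big].
$$

This is half the excess of the population loss of Xu et al. (2017).

### 3.2 The Proposed Estimator

The method takes as input the bounds $s,k,r,\mu,\nu$ of Section 4. Put $w=\log\log d$ and $\ell=\log(d^2/s)$. A batch of $m$ samples gives the unbiased estimate

$$
Y=(m-d-1)\Big(\sum_iX_iX_i^\top\Big)^{-1}\tag{3.1}
$$

of $\Omega^*$. Let $n_t=100\cdot2^td$, and let $T$ be the largest integer with $n_T\le n/w$. We form $Y_0,\dots,Y_T$ and $Y'$ from disjoint batches of sizes $n_0,\dots,n_T$ and $n_T$. The remaining samples, at least $(1-3/w)n$ of them, give $Y''$. For a large absolute constant $C_0\ge10$, define

$$
\sigma_t=\frac{C_0\nu}{\sqrt{n_t}},\qquad b_t=2\sigma_t\Big(\sqrt{\log d}+\frac{\mu r\log^2d}{\sqrt d}\Big),\qquad \lambda_t=kb_t\log d+3\sigma_t\sqrt d,\qquad b=b_T .
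$$

Algorithm 1 below computes a pilot estimate $(\bar S,\bar L)$ from $Y_0,\dots,Y_T$. We refine its two components separately.

**The sparse component.** If $rd>s\log^3d$, set $\widehat S=\bar S$. Otherwise define, on symmetric matrices,

$$
\Gamma=(\bar S+\bar L_+)^{-1},\qquad GA=\Gamma A\Gamma,\qquad \|A\|_G^2=\langle A,GA\rangle .
$$

For a pair $e=\{i,j\}$ with $i\ne j$, let $E_e$ have entries $1/\sqrt2$ at $(i,j)$ and $(j,i)$ and zeros elsewhere. Put $G_{ef}=\langle E_e,GE_f\rangle$. For a set $c$ of pairs, let $P_c$ be the orthogonal projection onto the span of $\{E_e:e\in c\}$. The candidate edges are

$$
\mathcal I=\big\{\{i,j\}:|(Y'-\bar S-\bar L)_{ij}|>2u\big\},\qquad u=w^{-1}\sqrt{\log d/n}.
$$

Call distinct pairs $e,f$ *linked* if $|G_{ef}|>1/\log d$. Each connected component of $\mathcal I$ with fewer than $J=\lceil w^4\rceil$ elements is a *block*. Every remaining element of $\mathcal I$ is a block by itself. The operators

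$$
B=\sum_{\text{blocks }c}P_cGP_c,\qquad H=P_{\mathcal I}GP_{\mathcal I}-B
$$

collect the interactions within and between blocks.

Let $\Pi$ clip eigenvalues to $[-2kb,2kb]$, which is the Frobenius projection onto a spectral norm ball. Put $y=Y''-\bar S-\bar L$ and $\kappa=2(1+2w^{-1/2})\sqrt{\ell/n}$. We solve

$$
\widehat\Delta=\arg\min_{\Delta=P_{\mathcal I}\Delta}\ \frac12\|y-\Delta\|_G^2+\frac w2\|H(y-\Delta)\|_F^2+\frac{\log^3d}2\|\Delta-\Pi\Delta\|_F^2+\kappa\sum_c\|P_c\Delta\|_G .\tag{3.2}
$$

We obtain $\widehat S$ by keeping the $\lceil w^6s\rceil$ pairs of largest magnitude in $\widehat\Delta$ and adding the result to $\bar S$.

**The low-rank component.** Let $\phi(x)=\operatorname{sign}(x)\sqrt{(x^2-4)_+}$. The map $\phi_r$ applies $\phi$ to the $r$ eigenvalues of largest modulus and sets the others to zero. Let $\widehat\Sigma$ be the sample covariance of all $n$ samples and $\eta=\sqrt{d/n}$. Define

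$$
\widehat K=\eta\,\widehat\Sigma^{1/2}\,\phi_r\Big(\frac{I-\widehat\Sigma^{-1/2}\bar S^{-1}\widehat\Sigma^{-1/2}}{\eta}\Big)\widehat\Sigma^{1/2},\qquad 
\widehat\Omega=(\widehat S^{-1}+\widehat K)^{-1},\qquad \widehat L=\widehat\Omega-\widehat S .\tag{3.3}
$$

Since $\widehat L=-\widehat\Omega\widehat K\widehat S$, its rank is at most $r$. If a matrix inverted in this subsection is not positive definite, we return $(I,0)$. The proofs show that this has vanishing probability.

### 3.3 The Proposed Algorithm

Let $\psi_\lambda(x)=1/x$ for $|x|>\lambda$, and $\psi_\lambda(x)=0$ otherwise.

> **Algorithm 1** Alternating Thresholding
>
> 1. Set $L^{(-1)}=0$. Let $Q_{-1}$ be any fixed $d\times r$ matrix with orthonormal columns.
> 2. For $t=0,\dots,T$:
>    - Obtain $S^{(t)}$ from $Y_t-L^{(t-1)}$ by zeroing the off-diagonal entries of magnitude at most $b_t$.
>    - With $M=Y_t-S^{(t)}$ and $Q=Q_{t-1}$, set $L^{(t)}=MQ\,\psi_{\lambda_t}(Q^\top MQ)\,Q^\top M$.
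>    - Let $Q_t$ hold the $r$ eigenvectors of $M$ whose eigenvalues have largest modulus.
> 3. Output $\bar S=S^{(T)}$ and $\bar L=L^{(T)}$.

We solve (3.2) by $O(\log^4d)$ proximal gradient steps in the inner product $\langle\cdot,B\,\cdot\rangle$, starting from zero. The proximal map is block soft thresholding. Counting an eigendecomposition as $O(d^3)$ operations, each step costs $O(d^3)$.

The links are cheap to find. We have $G_{\{i,j\}\{i',j'\}}=\Gamma_{ii'}\Gamma_{jj'}+\Gamma_{ij'}\Gamma_{ji'}$, and $\|\Gamma\|_2\le2\nu$ by (A.3) below. A link therefore requires both factors of one product to exceed $1/(4\nu\log d)$ in magnitude. Each row of $\Gamma$ has $O(\log^2d)$ such entries.

Algorithm 1 and (3.3) cost $O(nd^2)$, so the total is $O(nd^2+d^3\log^4d)$. Under our assumptions this is within a factor $O(\log^3d)$ of the cost of forming $\widehat\Sigma$ by standard multiplication, which is the first step of Xu et al. (2017).

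## 4 Main Theory

Fix constants $\nu>1$ and $\gamma>0$. The parameters $s,k,r,\mu\ge1$ and $n$ may depend on $d$, and all limits are taken as $d\to\infty$.

**Assumption 4.1.** $\nu^{-1}I\preceq S^*\preceq\nu I$ and $0\prec\Omega^*\preceq\nu I$.

In an LVGGM this only constrains the covariance given the latent variables. It follows, after enlarging $\nu$, from the bounds on $\Sigma^*$ and $\|L^*\|_2$ used by Xu et al. (2017). It puts no upper bound on $\Sigma^*$.

**Assumption 4.2.** $S^*$ has at most $s$ nonzero off-diagonal entries, with at most $k$ in each row. $L^*$ has rank at most $r$, and the orthogonal projection onto its range has diagonal entries at most $\mu r/d$.

**Assumption 4.3.** With $D=s\log(d^2/s)+rd$,

$$
d\le s\le dk,\qquad \mu^2rk^2\le s\,d^{-\gamma},\qquad D\le n\le e^d .
$$

When $s\asymp dk$ and $\mu$ is bounded, the middle condition reads $rk\lesssim d^{1-\gamma}$. It is then optimal up to the factor $d^\gamma$. Indeed, a matrix with $r$ constant diagonal blocks of size $d/r$ qualifies as both sparse and low-rank once $k\ge d/r$.

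Let $\mathcal M$ be the set of pairs $(S^*,L^*)$ that satisfy Assumptions 4.1 and 4.2. Our main result is the following.

**Theorem 4.4.** Suppose Assumption 4.3 holds, and fix $\epsilon>0$. With probability tending to one uniformly over $\mathcal M$, the estimator of Section 3 satisfies

$$
\mathrm{KL}(\Omega^*,\widehat\Omega)\le(1+\epsilon)\,\frac{s\log(d^2/s)+rd}{2n},\tag{4.1}
$$

$$
\|\widehat S-S^*\|_F^2+\|\widehat L-L^*\|_F^2\le(1+\epsilon)\,2\|\Omega^*\|_2^2\,\frac{s\log(d^2/s)+rd}{n}.\tag{4.2}
$$

Moreover, $\widehat S$ has $O(s(\log\log d)^6)$ nonzero entries and $\widehat L$ has rank at most $r$.

**Remark 4.5.** The right side of (4.1) contains no spectral parameter. The bound does not follow from (4.2), because passing from Frobenius to Kullback–Leibler error can lose the squared condition number of $\Sigma^*$. That condition number is unbounded over $\mathcal M$.

**Remark 4.6.** Some condition like Assumption 4.2 is unavoidable. Let $z=d^{-1/2}(1,\dots,1)^\top$, and let $z'$ be $z$ with its first sign reversed. The matrix $A=(z'z'^\top-zz^\top)/2$ is supported on the first row and column, and

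$$
(I+A)+zz^\top=(I-A)+z'z'^\top .
$$

Both decompositions meet the hypotheses of Xu et al. (2017), with $\nu=2$, $s^*=3d-2$ and $r=\sigma_{\min}=\alpha^*=1$. They are at distance $O(d^{-1/2})$, so for large $d$ one starting point is admissible for both. Letting $n$ and the iteration count grow, Theorem 4.5 of that paper would force the same iterates to approach two different limits.

The next theorem gives linear convergence with no initialization condition and with an absolute contraction factor.

**Theorem 4.7.** Suppose Assumptions 4.1–4.3 hold and $d$ is large. With probability at least $1-1/d$, for all $0\le t\le T$, the support of $S^{(t)}$ lies in that of $S^*$,

$$
\|S^{(t)}-S^*\|_{\max}\le2b_t,\qquad \|L^{(t)}-L^*\|_{\max}\le\frac{70\,b_t}{\log d},\qquad \|L^{(t)}-L^*\|_2\le12\lambda_t,
$$

and, for an absolute constant $C$,

$$
\|S^{(t)}-S^*\|_F^2+\|L^{(t)}-L^*\|_F^2\le C\nu^2\,\frac{s\log d+rd}{d}\;2^{-t}.
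$$

The proof applies to any $T$ for which the batches fit in the sample. Run on all the data, Algorithm 1 alone therefore reaches squared error $O(\nu^2(s\log d+rd)/n)$ within $\log_2(n/d)$ rounds.

Finally, the constants in Theorem 4.4 cannot be lowered, whatever the computational budget.

**Theorem 4.8.** Suppose Assumption 4.3 holds, $\mu\ge2$ and $D/n\to0$. For every $\epsilon>0$ there is $c>0$ such that, for large $d$, every estimator satisfies

$$
\sup_{\mathcal M}\mathbb P\Big(\mathrm{KL}(\Omega^*,\widehat\Omega)\ge(1-\epsilon)\frac D{2n}\Big)\ge c,\qquad
\sup_{\mathcal M}\mathbb P\Big(\|\widehat S-S^*\|_F^2+\|\widehat L-L^*\|_F^2\ge(1-\epsilon)\frac{2\nu^2D}n\Big)\ge c .
$$

This remains true when $\mathcal M$ is restricted to $L^*\preceq0$.

## 5 Conclusions

We determined the minimax error of LVGGM estimation, including its constant, in both Kullback–Leibler and Frobenius loss. It is attained at nearly the cost of forming the sample covariance, for latent variables of any strength. The guarantees are asymptotic and hold in probability. The tuning uses the class parameters and was chosen for the proof, and we report no experiments. Adaptive tuning and graphs with large hubs are not covered.

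## A Proof of Main Theoretical Results

We take $d$ large and work along an arbitrary sequence of elements of $\mathcal M$, which gives uniformity. Constants may depend on $\nu$ and $\gamma$ unless called absolute. Assumption 4.3 implies

$$
\mu^2rk\le d^{1-\gamma},\quad \gamma\log d\le\ell\le\log d,\quad n\ge\gamma d\log d,\quad sb_t^2\le8\sigma_t^2\big(s\log d+rd^{1-\gamma}\log^4d\big).\tag{A.1}
$$

The first lemma gives a tail bound with the correct variance.

**Lemma A.1.** Let $Y$ be given by (3.1) with $m\ge100d$, and let $Z=Y-\Omega^*$. There is an event $\mathcal A$, of probability at least $1-2e^{-d/2}$, on which $\|Z\|_2\le C\nu\sqrt{d/m}$. For every symmetric $A$ with $\|\Omega^{*1/2}A\Omega^{*1/2}\|_F\le1$ and every $x>0$,

$$
\mathbb P(\langle A,Z\rangle>x\mid\mathcal A)\le2\exp\Big(-\frac{mx^2}{4v}\Big),\qquad v=1+C\sqrt{d/m}+1/d .
$$

Here $C$ is absolute.

In the upper bound proofs we condition each batch on its own event $\mathcal A$. This preserves independence between batches. It discards probability $O(de^{-d/2})$, since $T\le2d$. We write $Z_t,Z',Z''$ for the errors of $Y_t,Y',Y''$.

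### A.1 Proof of Theorem 4.4

Put $\tau=\sqrt{D/n}\le1$. We work on the event of Theorem 4.7, which is proved independently in Section A.2. Since $n_T\asymp n/w$, that theorem, Assumption 4.3 and (A.1) give

$$
\|\bar S-S^*\|_2\le4kb,\qquad \sqrt r\,kb=O(d^{-\gamma/3}\tau),\qquad \|\bar L-L^*\|_F^2=O(w\tau^2),\qquad \lambda_T=o(1/w).\tag{A.2}
$$

We have $\Gamma^{-1}\succeq\bar S$ and $\Gamma^{-1}\succeq\bar S+\bar L\succeq\Omega^*-13\lambda_TI$. Also $\|L^*\|_2\le\nu$. Hence

$$
(2\nu)^{-1}I\preceq\Gamma^{-1}\preceq3\nu I,\qquad \Omega^*\preceq(1+1/w)\Gamma^{-1}.\tag{A.3}
$$

In particular, $\|\cdot\|_G$ and $\|\cdot\|_F$ are equivalent, and $G$, $B$ and $H$ are bounded operators. The next two lemmas describe the refinements.

**Lemma A.2.** We have $\|\widehat S-S^*\|_G^2\le2s\ell/n+o_P(\tau^2)$. Moreover, $\widehat S-S^*$ is the sum of a matrix of spectral norm at most $4kb$ and a matrix of Frobenius norm $o_P(\tau)$.

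**Lemma A.3.** The matrix $\Xi_2=\Omega^{*1/2}(\widehat K-K^*)\Omega^{*1/2}$ satisfies $\|\Xi_2\|_F^2\le2rd/n+o_P(\tau^2)$ and $\|\Xi_2\|_2=o_P(1)$.

*Proof of Theorem 4.4.* We drop the stars and write $\Delta=\widehat S-S$. Lemma A.2 and (A.2) give $\|\Delta\|_F=O_P(\tau)$ and $\|\Delta\|_2=o_P(1)$. They also give, uniformly over matrices $V$ of rank at most $2r$,

$$
\|V\Delta\|_F\le o_P(\tau)\|V\|_2,\qquad |\langle\Delta,V\rangle|\le o_P(\tau)\|V\|_F.\tag{A.4}
$$

Define

$$
\Xi=\Omega^{1/2}(\widehat S^{-1}+\widehat K)\Omega^{1/2}-I,\qquad \Xi_1=\Omega^{1/2}S^{-1}\Delta S^{-1}\Omega^{1/2}.
$$

The identity $\widehat S^{-1}-S^{-1}=-S^{-1}\Delta S^{-1}+S^{-1}\Delta\widehat S^{-1}\Delta S^{-1}$ shows that $\|\Xi+\Xi_1-\Xi_2\|_F=o_P(\tau)$.

Next, $\|\Xi_1\|_F^2=\operatorname{tr}(\Gamma'\Delta\Gamma'\Delta)$ with $\Gamma'=S^{-1}+S^{-1}LS^{-1}$. Since $\Gamma=\bar S^{-1}-\bar S^{-1}\bar L_+\Gamma$, the difference $\Gamma'-\Gamma$ is a bounded matrix of rank at most $2r$ plus a matrix of spectral norm $o(1)$. By (A.4), $\|(\Gamma'-\Gamma)\Delta\|_F=o_P(\tau)$. Hence $\|\Xi_1\|_F^2=\|\Delta\|_G^2+o_P(\tau^2)$.

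The matrix $\Xi_2$ has rank at most $2r$, so (A.4) also gives $\langle\Xi_1,\Xi_2\rangle=o_P(\tau^2)$. The two lemmas now yield

$$
\|\Xi\|_F^2\le(2+o_P(1))D/n,\qquad \|\Xi\|_2=o_P(1).
$$

In terms of the eigenvalues $x_i$ of $\Xi$,

$$
\mathrm{KL}(\Omega,\widehat\Omega)=\frac12\sum_i\Big[\frac1{1+x_i}-1+\log(1+x_i)\Big]=\frac{1+o_P(1)}4\|\Xi\|_F^2 .
$$

This proves (4.1).

Finally, $\widehat\Omega-\Omega=\Omega^{1/2}[(I+\Xi)^{-1}-I]\Omega^{1/2}$, so $\|\widehat\Omega-\Omega\|_F^2\le(2+o_P(1))\|\Omega\|_2^2D/n$. By (A.4), $\langle\Delta,\widehat L-L\rangle=o_P(\tau^2)$. Since $r<d$, we have $\|\Omega\|_2\ge1/\nu$, and (4.2) follows. The rank and sparsity claims hold by construction. ∎

### A.2 Proof of Theorem 4.7

The following deterministic lemma does not require $Q$ to be incoherent.

**Lemma A.4.** Let $L,N$ be symmetric and $M=L+N$. Suppose the projection onto the range of $L$ has diagonal entries at most $a$. Let $Q$ have orthonormal columns, and suppose $\|N\|_2\le\lambda$ and $\|(I-QQ^\top)L\|_2\le\lambda$. Then $\widetilde L=MQ\psi_\lambda(Q^\top MQ)Q^\top M$ satisfies

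$$
\|\widetilde L-L\|_2\le12\lambda,\qquad \|\widetilde L-L\|_{\max}\le15a\lambda+4\|NQ\|_{2,\infty}^2/\lambda .
$$

*Proof of Theorem 4.7.* The matrix $Q_{t-1}$ is independent of $Z_t$. Apply Lemma A.1 to the matrices $(xx'^\top+x'x^\top)/(2\nu)$, where $x$ is a coordinate vector and $x'$ is a coordinate vector or a column of $Q_{t-1}$. For large $C_0$, a union bound shows that with probability at least $1-1/d$, for all $t$,

$$
\|Z_t\|_2\le\sigma_t\sqrt d,\qquad \|Z_t\|_{\max}\le\sigma_t\sqrt{\log d},\qquad \|Z_tQ_{t-1}\|_{\max}\le\sigma_t\sqrt{\log d}.
$$

Put $a=\mu r/d$. We prove by induction that

$$
\|L^{(t-1)}-L^*\|_{\max}\le100\,b_t/\log d,\qquad \|(I-Q_{t-1}Q_{t-1}^\top)L^*\|_2\le\lambda_t.\tag{A.5}
$$

For $t=0$ this follows from $\|L^*\|_2\le\nu\le\sigma_0\sqrt d$ and $\|L^*\|_{\max}\le a\nu$.

Assume (A.5). Then $\|Y_t-L^{(t-1)}-S^*\|_{\max}\le b_t$. Hence $S^*-S^{(t)}$ is supported on the support of $S^*$ and has entries of magnitude at most $2b_t$. It has at most $2k$ nonzero entries per row. The matrix $N=S^*-S^{(t)}+Z_t$ therefore obeys

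$$
\|N\|_2\le4kb_t+\sigma_t\sqrt d\le\lambda_t/3,\qquad \|NQ_{t-1}\|_{2,\infty}^2\le16kb_t^2+2\sigma_t^2r\log d .
$$

By (A.1) and the definitions of $b_t$ and $\lambda_t$,

$$
a\lambda_t\le b_t\big(d^{-\gamma}\log d+2\log^{-2}d\big),\qquad \|NQ_{t-1}\|_{2,\infty}^2/\lambda_t\le17b_t/\log d .
$$

Lemma A.4 gives $\|L^{(t)}-L^*\|_2\le12\lambda_t$ and $\|L^{(t)}-L^*\|_{\max}\le70b_t/\log d\le100b_{t+1}/\log d$.

By Weyl's inequality, the $(r+1)$st singular value of $M=L^*+N$ is at most $\|N\|_2$. Thus $\|(I-Q_tQ_t^\top)L^*\|_2\le2\|N\|_2\le\lambda_t/\sqrt2=\lambda_{t+1}$. This closes the induction.

The total squared Frobenius error is at most $8sb_t^2+288r\lambda_t^2$. Assumption 4.3 gives $r\lambda_t^2\le2d^{-\gamma}(\log d)^2sb_t^2+18\sigma_t^2rd$, and (A.1) finishes the proof. ∎

### A.3 Proof of Theorem 4.8

*Proof.* Fix a small $\epsilon>0$. We construct a prior under which $S$ and $L$ are independent.

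**The prior.** Let $m=\lfloor s/2\rfloor$ and $z=e^{-\ell}\log d$. Among graphs with at most $m$ edges and degree at most $k$, draw the edge set $\mathcal E$ with probability proportional to $z^{|\mathcal E|}$. Let $S$ be $I$ plus $\beta$ times the adjacency matrix, where $\beta^2=2(1-\epsilon)\ell/n$.

Let the columns of $U\in\mathbb R^{d\times r}$ be the normalized indicators of a partition of the coordinates into $r$ nearly equal groups. Put $\theta=(rd/n)^{1/4}$ and $h=\pi/(\theta\sqrt{\epsilon n})$. Let $A\in\mathbb R^{d\times r}$ have independent entries with density $h^{-1}\cos^2(\pi x/2h)$ on $[-h,h]$. Set $L=-\theta(U+A)(U+A)^\top$.

We have $\theta\to0$, $\|A\|_F=O(\theta)$, $\|A\|_{2,\infty}=o(d^{-1/2})$ and $\|S-I\|_F^2\le2D/n$. Hence $S$ and $\Omega=S+L$ are $I+o(1)$ in spectral norm, uniformly over the prior. The projection onto the range of $L$ has diagonal entries at most $(1+o(1))r/d$. So the prior is supported on $\mathcal M$, and its support has squared Frobenius diameter at most $C_\epsilon D/n$.

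Let $V_S=\mathbb E\|S-\mathbb E[S\mid X_1,\dots,X_n]\|_F^2$, and define $V_L$ and $V_\Omega$ likewise.

**The number of edges.** Call a non-edge *addable* if adding it respects both constraints. Deleting one edge is a bijection that shows $z\,\mathbb E[\#\text{addable pairs}]=\mathbb E|\mathcal E|\le m$.

If $|\mathcal E|\le(1-\epsilon)m$, then at most $(1-\epsilon)s/k\le(1-\epsilon)d$ vertices have degree $k$. Since $m=o(d^2)$, at least $\epsilon^2d^2/3$ pairs are then addable. By Markov's inequality this has probability $O(1/\log d)$. Thus $\mathbb E|\mathcal E|\ge(1-\epsilon-o(1))s/2$.

**The sparse risk.** Let $p_e$ be the posterior probability of $e\in\mathcal E$ given the data, $L$ and the rest of the graph. Suppose $e=\{i,j\}$ is present. The posterior odds are then $z$ times a likelihood ratio, whose logarithm is a constant minus $\beta\sum_lX_{li}X_{lj}$. This logarithm has mean $(1+o(1))n\beta^2/2=(1-\epsilon+o(1))\ell$ and variance $O(\ell)$.

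By Chebyshev's inequality, the odds are at most $e^{-\epsilon\ell/2}\log d=o(1)$ with probability $1-o(1)$, uniformly. Extra conditioning can only reduce the expected posterior variance, so

$$
V_S\ge2\beta^2\sum_e\mathbb E[p_e(1-p_e)]=2\beta^2\sum_e\mathbb E[\mathbb 1_{e\in\mathcal E}(1-p_e)]\ge(1-2\epsilon-o(1))\frac{2s\ell}n .
$$

**The low-rank risk.** Consider

$$
\Psi=-(I-UU^\top)LU=\theta(I-UU^\top)A(I+A^\top U).
$$

Uniformly, $\partial\Psi_{ij}/\partial A_{ij}=(1+o(1))\theta$ and $\|\partial\Omega/\partial A_{ij}\|_F^2=(2+o(1))\theta^2$. The sample therefore has Fisher information $(1+o(1))n\theta^2$ for $A_{ij}$. The prior has information $\pi^2/h^2=\epsilon n\theta^2$.

Apply Lemma D.4 conditionally on all other parameters. Each $\Psi_{ij}$ has Bayes risk at least $(1-o(1))/((1+\epsilon)n)$. Every symmetric $R$ satisfies $\|R\|_F^2\ge2\|(I-UU^\top)RU\|_F^2$. Hence $V_L\ge(1-\epsilon-o(1))\,2rd/n$.

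**Combining the two.** Let $(S,L)$ and $(S',L')$ be conditionally independent draws from the posterior. Assumption 4.3 gives

$$
|\langle S-S',L-L'\rangle|\le2k\beta\sqrt{2r}\,\|L-L'\|_F=o(D/n).
$$

Since $V_\Omega=\frac12\mathbb E\|\Omega-\Omega'\|_F^2$, we obtain $V_\Omega=V_S+V_L+o(D/n)$. Both $V_\Omega$ and $V_S+V_L$ are therefore at least $(1-3\epsilon)2D/n$ for large $d$.

Project any estimator of $\Omega$, or of $(S,L)$, onto the convex hull of the prior's support. This does not increase its squared error, and makes that error at most $C_\epsilon D/n$. The squared error must therefore exceed $(1-4\epsilon)2D/n$ with probability at least $2\epsilon/C_\epsilon$.

If $\mathrm{KL}(\Omega,\widehat\Omega)\le D/n\to0$, then all eigenvalues of $\Omega^{-1}\widehat\Omega$ tend to one. In that case $\mathrm{KL}(\Omega,\widehat\Omega)=(1+o(1))\|\widehat\Omega-\Omega\|_F^2/4$. This proves the first claim after renaming $\epsilon$. For the second, multiply the prior by a fixed number slightly smaller than $\nu$. ∎

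## B Proof of Supporting Lemmas

We need two further lemmas. The first concerns the case $rd\le s\log^3d$. In that case $r\le k\log^3d$, so (A.1) gives $(\mu r)^2\le d^{1-\gamma}\log^3d$. Let $\mathcal E$ be the edge set of $S^*$, and put

$$
\tau_S^2=2s\ell/n,\qquad \Lambda=L^*-\bar L,\qquad \Delta^*=P_{\mathcal I}(S^*-\bar S),\qquad R=S^*-\bar S-\Delta^* .
$$

Then

$$
b^2=O\Big(\frac{w\log d}n\Big),\quad \|\Lambda\|_{\max}^2=O\Big(\frac w{n\log d}\Big),\quad \tau=O(\tau_S\log d),\quad \|\Lambda\|_F=O(\sqrt w\,\tau_S\log d).\tag{B.1}
$$

**Lemma B.1.** Suppose $rd\le s\log^3d$. Then $\|R\|_F+\sqrt w\,\|P_{\mathcal I}\Lambda\|_F=o_P(\tau_S)$. With probability tending to one, the blocks can be labeled regular or irregular, without using $Y''$, so that:

1. the irregular blocks contain at most $s$ pairs in total;
2. a regular block $c$ contains no edge of $\mathcal E$, and $\|HP_cA\|_F\le\sqrt{13J/\log d}\,\|P_cA\|_F$ for all $A$.

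The second lemma is deterministic. Let $m_j$ be the moments of the semicircle law on $[-2,2]$.

**Lemma B.2.** Consider a sequence of symmetric matrices $W$ and of $d\times r$ matrices $U$ with orthonormal columns. Suppose $\limsup\|W\|_2\le2$ and $\|U^\top W^jU-m_jI\|_2\to0$ for each $j$. Then every sequence of symmetric matrices $A$ with range in that of $U$ satisfies

$$
\|\phi_r(A+W)-A\|_F^2\le(2+o(1))\,r .
$$

### B.1 Proof of Lemma A.1

*Proof.* Let $V=m^{-1}\Omega^{*1/2}\big(\sum_iX_iX_i^\top\big)\Omega^{*1/2}$, $\omega=2\sqrt{d/m}\le1/5$ and $q=(m-d-1)/m$. Then $Z=\Omega^{*1/2}(qV^{-1}-I)\Omega^{*1/2}$. Take

$$
\mathcal A=\{(1-\omega)^2I\prec V\prec(1+\omega)^2I\}.
$$

Lemma D.1 gives the probability bound, and the spectral bound is immediate.

The Wishart density of $V$ is proportional to $e^{-\Phi(V)}$, where $\Phi(V)=\frac m2\operatorname{tr}V-\frac{m-d-1}2\log\det V$. On the convex set $\mathcal A$, the Hessian of $\Phi$ is at least $(m-d-1)/(2(1+\omega)^4)$ in the Frobenius metric. With $A'=\Omega^{*1/2}A\Omega^{*1/2}$, the function $f(V)=\langle A',qV^{-1}-I\rangle$ is $(1-\omega)^{-4}$-Lipschitz there. Lemma D.2 gives

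$$
\mathbb E[e^{tf}\mid\mathcal A]\le\exp\big(t\,\mathbb E[f\mid\mathcal A]+(1+C\omega)t^2/m\big).
$$

By orthogonal invariance, $\mathbb E[qV^{-1}-I\mid\mathcal A]=\beta I$ for a scalar $\beta$. Unconditionally, $q(V^{-1})_{11}$ is distributed as $(m-d-1)/\chi^2_{m-d+1}$, which has mean $1$ and variance $2/(m-d-3)$. Cauchy–Schwarz on $\mathcal A^c$ gives $|\beta|\le Ce^{-d/4}/\sqrt m$. Hence $|\mathbb E[f\mid\mathcal A]|\le\sqrt d\,|\beta|\le(dm)^{-1/2}$.

Since $t(dm)^{-1/2}\le t^2/(dm)+1/4$, we get $\mathbb E[e^{tf}\mid\mathcal A]\le2e^{vt^2/m}$. Chernoff's bound completes the proof. ∎

### B.2 Proof of Lemma A.2

*Proof.* If $rd>s\log^3d$, then $\|\bar S-S^*\|_F^2\le8sb^2=o(\tau^2)$ by (A.1), and we are done. Otherwise, condition on all batches but the last and use Lemma B.1.

We have $y=\Delta^*+Z''+\Lambda+R$ and $\|\Delta^*\|_2\le2kb$. Call a block *active* if it contains an edge of $\mathcal E$. There are at most $s/2$ active blocks, and $\Delta^*$ vanishes on the others. Define

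$$
\delta=\widehat\Delta-\Delta^*,\qquad x=\|\widehat\Delta-\Pi\widehat\Delta\|_F,\qquad \iota=\sum_{c\text{ inactive}}\|P_c\delta\|_G,
$$

$$
\rho^2=\|\delta\|_G^2+w\|H\delta\|_F^2+x^2\log^3d .
$$

The gradient of $\frac12\|\Delta-\Pi\Delta\|_F^2$ is $\Delta-\Pi\Delta$. Since $\Pi\Delta^*=\Delta^*$, the projection inequality gives $\langle\widehat\Delta-\Pi\widehat\Delta,\delta\rangle\ge x^2$. First-order optimality in (3.2) therefore yields

$$
\rho^2+\kappa\iota\le\kappa\sum_{c\text{ active}}\|P_c\delta\|_G+\langle(G+wH^2)(\Lambda+R),\delta\rangle+\langle\xi,\delta\rangle,\qquad \xi=(G+wH^2)Z''.\tag{B.2}
$$

We bound the three terms in turn.

**The penalty.** This is where the extra quadratic term is used:

$$
\sum_c\|P_c\delta\|_G^2=\|\delta\|_G^2-\langle\delta,H\delta\rangle\le\|\delta\|_G^2+w\|H\delta\|_F^2+\frac{\|\delta\|_F^2}{4w}\le\Big(1+\frac Cw\Big)\rho^2 .
$$

By Cauchy–Schwarz, the first term of (B.2) is at most $(1+o(1))\kappa\sqrt{s/2}\,\rho=(1+o(1))\tau_S\rho$.

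**The bias.** We have $HR=0$. Lemma B.1 bounds both $\langle GR,\delta\rangle$ and $w\langle H\Lambda,H\delta\rangle$ by $o_P(\tau_S)\rho$. The matrix $G\Lambda$ has rank at most $2r$. Splitting $\delta=(\Pi\widehat\Delta-\Delta^*)+(\widehat\Delta-\Pi\widehat\Delta)$ and using (A.2) and (B.1),

$$
\langle G\Lambda,\delta\rangle\le C\|\Lambda\|_F(\sqrt r\,kb+x)\le o(\tau_S^2)+o(\tau_S)\rho .
$$

**The noise.** By Lemma A.1, each coordinate $\langle\xi,E_e\rangle$ has second moment $O(w^2/n)$. The irregular blocks thus contribute at most $O_P(w\sqrt{s/n})\rho=o_P(\tau_S)\rho$.

For a regular block $c$, let $z_c=\max\{\langle\xi,A\rangle:A=P_cA,\ \|A\|_G=1\}$. For such $A$, (A.3) and Lemma B.1 give

$$
\|\Omega^{*1/2}(GA+wH^2A)\Omega^{*1/2}\|_F\le(1+1/w)\|A\|_G+Cw\sqrt{J/\log d}\le1+2/w .
$$

This unit sphere has a $(1/w)$-net of at most $(3w)^J$ points. Lemma A.1 then gives

$$
\mathbb P(z_c>t)\le2(3w)^J\exp\big(-(1-C/w)nt^2/4\big).
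$$

Let $\kappa'=2(1+w^{-1/2})\sqrt{\ell/n}<\kappa$. Integrating the tail and using $J\log(3w)=o(\ell/\sqrt w)$,

$$
\mathbb E(z_c-\kappa')_+^2\le\frac Cn(3w)^Je^{-\ell-\ell/\sqrt w}\le\frac s{nd^2}.
$$

There are at most $d^2$ regular blocks, and all are inactive. By Cauchy–Schwarz they contribute at most $\kappa'\iota+O_P(\sqrt{s/n})\rho$.

**Conclusion.** Substituting into (B.2),

$$
\rho^2+(\kappa-\kappa')\iota\le(1+o_P(1))\tau_S\rho+o(\tau_S^2).
$$

Hence $\rho\le(1+o_P(1))\tau_S$, $x=o_P(\tau_S)$ and $\iota=O_P(\sqrt{ws}\,\tau_S)$. It follows that

$$
\|\widehat\Delta\|_{1,1}\le2sb+C\sqrt J(\iota+\sqrt s\,\rho)=O_P(w^{5/2}\sqrt s\,\tau_S).
$$

Keeping the $\lceil w^6s\rceil$ largest pairs changes $\widehat\Delta$ by at most $\|\widehat\Delta\|_{1,1}/\sqrt{w^6s}=o_P(\tau_S)$ in Frobenius norm. Thus $\widehat S-S^*$ is within Frobenius distance $o_P(\tau_S)$ of both $\delta$ and $\Pi\widehat\Delta-\Delta^*$. This proves both claims for the exact minimizer.

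The smooth part of (3.2) is strongly convex with condition number $O(\log^3d)$. So $O(\log^4d)$ proximal gradient steps come within $\|\widehat\Delta\|_F/d^2$ of $\widehat\Delta$. An error of this size does not affect the bounds in the previous paragraph. ∎

### B.3 Proof of Lemma A.3

*Proof.* All statements here hold in probability, so we may use the unconditioned law of the sample. Let

$$
V=\Omega^{*1/2}\widehat\Sigma\,\Omega^{*1/2},\qquad W_0=(V-I)/\eta,\qquad F=V^{-1/2}\Omega^{*1/2}.
$$

Since $\eta\to0$, Lemma D.1 gives $\|W_0\|_2\le2+o_P(1)$. Since $F\widehat\Sigma F^\top=I$, the matrix $F\widehat\Sigma^{1/2}$ is orthogonal. Conjugating the argument of $\phi_r$ in (3.3) by it gives

$$
\Xi_2=\eta V^{1/2}\big[\phi_r(A+W)-A\big]V^{1/2},
$$

where

$$
A=\eta^{-1}FK^*F^\top,\qquad W=V^{-1/2}W_0V^{-1/2}+\eta^{-1}F\big((S^*)^{-1}-\bar S^{-1}\big)F^\top .
$$

By (A.2), $\|W-W_0\|_2=O_P(\eta+kb/\eta)$.

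Weyl's inequality and $|x-\phi(x)|\le2$ give $\|\phi_r(A+W)-A\|_2\le2+2\|W\|_2$. Hence $\|\Xi_2\|_2=O_P(\eta+kb)=o_P(1)$. If $kb>\eta/w$, the rank bound gives $\|\Xi_2\|_F^2=O_P(w^2rk^2b^2)=o_P(\tau^2)$, and we are done.

Suppose instead that $kb\le\eta/w$, so that $\|W-W_0\|_2=o_P(1)$. Let $U_0$ be a deterministic orthonormal basis of an $r$-dimensional space containing the range of $\Omega^{*1/2}K^*$. The range of $A$ lies in that of $V^{-1/2}U_0$. The latter has an orthonormal basis $U$ with $\|U-U_0\|_2=o_P(1)$.

The law of $W_0$ is orthogonally invariant. Condition on its eigenvalues, with $\|W_0\|_2\le3$. For a fixed unit vector $x$, concentration on the sphere gives

$$
\mathbb P\big(|x^\top W_0^jx-d^{-1}\operatorname{tr}W_0^j|>t\big)\le2e^{-c_jdt^2}.
$$

Take a union bound over a $1/4$-net of the unit sphere in the range of $U_0$, with at most $9^r$ points. Since $r=o(d)$, Lemma D.3 then gives $\|U_0^\top W_0^jU_0-m_jI\|_2=o_P(1)$.

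The hypotheses of Lemma B.2 thus hold in probability for $(W,U)$. Applying it along almost surely convergent subsequences gives $\|\Xi_2\|_F^2\le(2+o_P(1))r\eta^2$. ∎

### B.4 Proof of Lemma A.4

*Proof.* Let $P=QQ^\top$, $A=Q^\top MQ$ and $\Psi=\psi_\lambda(A)$. Then

$$
\|\Psi\|_2\le1/\lambda,\qquad \|A\Psi\|_2\le1,\qquad \|A\Psi A-A\|_2\le\lambda,\qquad \|QAQ^\top-L\|_2\le3\lambda .
$$

Both $MQ$ and $LQ$ have the form $QA+R$ with $\|R\|_2\le2\lambda$. The respective remainders are $(I-P)MQ$ and $(I-P)LQ-PNQ$. For any such $R$,

$$
\|(QA+R)\Psi(QA+R)^\top-L\|_2\le\lambda+4\lambda+4\lambda+3\lambda=12\lambda,\qquad \|(QA+R)\Psi\|_2\le3 .
$$

This proves the spectral bound. Now write

$$
\widetilde L-L=(LQ\Psi Q^\top L-L)+LQ\Psi Q^\top N+NQ\Psi Q^\top L+NQ\Psi Q^\top N .
$$

The first term has row and column spaces in the range of $L$, so its entries are at most $12a\lambda$. The rows of $LQ\Psi$ have norm at most $3\sqrt a$. With $g=\|NQ\|_{2,\infty}$, we obtain

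$$
\|\widetilde L-L\|_{\max}\le12a\lambda+6\sqrt a\,g+g^2/\lambda\le15a\lambda+4g^2/\lambda .\qquad∎
$$

## C Proof of Additional Lemmas

### C.1 Proof of Lemma B.1

*Proof.* Let $\mathcal F=\{\{i,j\}\notin\mathcal E:|Z'_{ij}|>u\}$. This set is independent of the pilot. By (B.1), $\|\Lambda\|_{\max}\le u$, so $\mathcal I\subseteq\mathcal E\cup\mathcal F$.

For a set $\mathcal J$ of $j\ge1$ pairs, apply Lemma A.1 to the $2^j$ matrices $(\nu\sqrt j)^{-1}\sum_{e\in\mathcal J}\pm E_e$. This gives

$$
\mathbb P(\mathcal J\subseteq\mathcal F)\le2^{j+1}e^{-cjn_Tu^2}\le p^j,\qquad p=\exp(-c'\log d/w^3).\tag{C.1}
$$

Note that $p$ is smaller than every fixed negative power of $\log d$.

**The remainders.** By (C.1) and (B.1),

$$
\|P_{\mathcal I}\Lambda\|_F^2\le s\|\Lambda\|_{\max}^2+O_P(p\|\Lambda\|_F^2)=o_P(\tau_S^2/w).
$$

Off the diagonal, $R$ is supported on $\mathcal E\setminus\mathcal I$, where $|R_{ij}|\le3u+|Z'_{ij}|$. On the diagonal, $|R_{ii}|\le|(Z_T)_{ii}|+100b/\log d$ by (A.5). The entries of $Z'$ and $Z_T$ have second moments $O(w/n)$, and $d\le s$. Therefore $\|R\|_F^2=O_P(su^2+sw/n)=o_P(\tau_S^2)$.

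**Three events.** Condition on the pilot. Since $\sum_fG_{ef}^2\le C$, the link graph on all pairs has degree at most $C\log^2d$. Each of the following holds with probability tending to one.

(a) *$\mathcal F$ contains no connected set of size $J$.* Traversing a spanning tree shows that there are at most $d^2(C\log^2d)^{2J}$ connected sets of size $J$. By (C.1), the probability that one lies in $\mathcal F$ is at most $d^2p^{J/2}\le d^{2-c'w/2}$.

(b) *For every $e$, the sum of $G_{ef}^2$ over those $f\in\mathcal F\setminus\{e\}$ not linked to $e$ is at most $12/\log d$.* Each summand is at most $\log^{-2}d$. Expand the $q$th moment of the sum and apply (C.1). Each successive index is either new, contributing a factor of at most $Cp$, or repeated, contributing at most $q\log^{-2}d$. For $q=\lceil3\log d\rceil$ the moment is thus at most $(4/\log d)^q$. Markov's inequality gives failure probability $3^{-q}\le d^{-3}$ for each $e$.

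(c) *At most $s/(2J)$ pairs are marked*, where $e$ is marked if $e\in\mathcal F$ and $\sum_{f\in\mathcal E}G_{ef}^2>\log^{-2}d$. At most $Cs\log^2d$ pairs satisfy this inequality, and each lies in $\mathcal F$ with probability at most $p$.

**The labels.** Call a component of $\mathcal I$ regular if it contains neither an edge of $\mathcal E$ nor a marked pair. It then lies in $\mathcal F$, so by (a) it is a block. For $e$ in such a block $c$, (b) gives

$$
\|HE_e\|_F^2=\sum_{f\in\mathcal I\setminus c}G_{ef}^2\le13/\log d .
$$

Cauchy–Schwarz now proves property 2.

Label all other blocks irregular. Delete the edges of $\mathcal E$ from the non-regular components. By (a), every remaining connected piece has fewer than $J$ elements. Every such piece also contains a marked pair, because it is either a whole non-regular component or is linked to a deleted edge. By (c), the irregular blocks contain at most $s/2+J\cdot s/(2J)=s$ pairs. ∎

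### C.2 Proof of Lemma B.2

*Proof.* After rotating $U$, write $A=U\Theta U^\top=\sum_i\theta_iu_iu_i^\top$ with $|\theta_1|\ge\dots\ge|\theta_r|$. Let $X=A+W$. Let $g(z)$ be the integral of $(z-x)^{-1}$ against the semicircle law. It is odd, and $g(\theta+1/\theta)=1/\theta$ for real $|\theta|>1$. Polynomial approximation gives

$$
\|U^\top(z-W)^{-1}U-g(z)I\|_2\to0,\tag{C.2}
$$

uniformly on compact subsets of $\mathbb C\setminus[-2,2]$. By Weyl's inequality, $\|\phi_r(X)-\phi(X)\|_2\le\phi(\|W\|_2)\to0$.

**Bounded spikes.** Suppose first that $|\theta_1|$ stays bounded. Put $q(\theta)=(\theta-1/\theta)^2$ for $|\theta|>1$, and $q(\theta)=0$ otherwise.

Fix $\epsilon>0$, and let $\vartheta=\max\{|\theta_j|,1\}+\epsilon$ and $z=\vartheta+1/\vartheta$. By (C.2), $|\theta_j|\,\|U^\top(z\pm W)^{-1}U\|_2<1$ eventually, uniformly in $j$. Hence $zI\pm W\succeq|\theta_j|UU^\top$, and so $\|W+\sum_{i\ge j}\theta_iu_iu_i^\top\|_2\le z$. The $j$th singular value of $X$ is therefore at most $z$. Since $\phi(z)^2=q(\vartheta)$ and $\epsilon$ is arbitrary,

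$$
\|\phi_r(X)\|_F^2\le\sum_jq(\theta_j)+o(r).
$$

For non-real $z$, put $\mathcal G=U^\top(z-W)^{-1}U$. The resolvent identity gives $U^\top(z-X)^{-1}U=(I-\mathcal G\Theta)^{-1}\mathcal G$. By (C.2), uniformly in $i$,

$$
u_i^\top(z-X)^{-1}u_i=\frac{g(z)}{1-\theta_ig(z)}+o(1).
$$

The function $g/(1-\theta g)$ is the Stieltjes transform of a probability measure, namely the spectral measure of a rank-one perturbation of the semicircle law. Outside $[-2,2]$ it is analytic, apart from a simple pole when $|\theta|>1$. That pole is at $\theta+1/\theta$ and has residue $1-\theta^{-2}$.

All measures involved lie in a common compact interval, and $\phi$ is continuous and vanishes on $[-2,2]$. Convergence of Stieltjes transforms therefore gives $\theta_iu_i^\top\phi(X)u_i=q(\theta_i)+o(1)$, uniformly in $i$. Thus $\langle A,\phi_r(X)\rangle=\sum_iq(\theta_i)+o(r)$, and

$$
\|\phi_r(X)-A\|_F^2\le\sum_i\big(\theta_i^2-q(\theta_i)\big)+o(r)\le2r+o(r).
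$$

**Unbounded spikes.** Let $A'$ be $A$ with its eigenvalues clipped to $[-M,M]$, giving values $\theta_i'$, and let $X'=A'+W$. Then $A-A'=A\Psi A'$, where

$$
\Psi=\sum_{|\theta_i|>M}(1/\theta_i'-1/\theta_i)u_iu_i^\top,\qquad \|\Psi\|_2\le1/M .
$$

For $z=\pm\sqrt{-1}$ we have $\|(z-X)^{-1}A\|_2\le1+\|W\|_2\le4$, and likewise for $X'$ and $A'$. Hence $\|(z-X)^{-1}-(z-X')^{-1}\|_2\le16/M$.

The function $h(x)=x-\phi(x)$ is continuous and vanishes at infinity. By the Stone–Weierstrass theorem it is a uniform limit of polynomials in $(\pm\sqrt{-1}-x)^{-1}$. So $\|h(X)-h(X')\|_2\le\omega(M)$ for a fixed function $\omega$ with $\omega(M)\to0$ as $M\to\infty$.

Since $\phi(X)-A=W-h(X)$, the matrices $\phi_r(X)-A$ and $\phi_r(X')-A'$ differ by at most $\omega(M)+o(1)$ in spectral norm. Their difference has rank at most $3r$. The bounded case gives

$$
\|\phi_r(X)-A\|_F\le\big(\sqrt2+\sqrt3\,\omega(M)+o(1)\big)\sqrt r .
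$$

Letting $M\to\infty$ completes the proof. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Davidson and Szarek, 2001). Let $m\ge d$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt m$.

**Lemma D.2** (Bobkov and Ledoux, 2000, with Herbst's argument). Consider a probability density proportional to $e^{-\Phi}$ on an open convex subset of a Euclidean space, with $\nabla^2\Phi\succeq\alpha I$ for some $\alpha>0$. Every $M$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2M^2/(2\alpha)}$.

**Lemma D.3** (Bai and Yin, 1988). Let $V$ be the sample covariance of $n$ independent $N(0,I_d)$ vectors. If $d\to\infty$ and $d/n\to0$, the empirical spectral distribution of $\sqrt{n/d}\,(V-I)$ converges in probability to the semicircle law on $[-2,2]$.

**Lemma D.4** (van Trees inequality; Gill and Levit, 1995). Let a scalar parameter $a$ of a regular family have Fisher information $I(a)$. Let its prior have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. For every smooth $\psi$ and every estimator $\widehat\psi$,

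$$
\mathbb E(\widehat\psi-\psi(a))^2\ge\frac{(\mathbb E\psi'(a))^2}{\mathbb EI(a)+I_0}.
$$
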